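\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\e}{\mathbf e}
\newcommand{\U}{\mathbf U}
\newcommand{\W}{\mathbf W}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}

\begin{center}
{\Large\bf A Cube-Root Law: Communication-Optimal Subsampling\\[3pt]
for the Cox Model with Distributed Survival Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
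We determine, up to a logarithmic factor, how much $K$ sites must communicate in order to reproduce the Cox regression of their pooled data. We construct a balanced subsample of $O(r)$ records per site whose estimator is within $O(r^{-3/2}K^{-1/2})$ of the pooled estimator for sites of comparable size. Sampling with optimal probabilities gives $r^{-1/2}K^{-1/2}$. The bound holds for any number of sites, does not assume the Cox model or homogeneity, and covers all submodels and convex penalties simultaneously. It takes one round when the sites' time distributions overlap, and two rounds otherwise. No protocol, however interactive, has a better rate. Consequently, with $d$ failures per site, about $d^{1/3}$ bits per site are necessary and sufficient to match the pooled fit to within its standard error. The requirement becomes $d^{1/2}$ for one round without overlap, and $(Kd)^{1/2}$ for deterministic summaries. A differentially private version is also given.
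\end{abstract}

\section{Introduction}

Multi-center survival studies often seek the answer that a pooled Cox regression would give, without pooling the records. Subsampling is one way to reduce what the sites must handle. Zhang et al.\ (2024) and Keret and Gorfine (2023) derived optimal sampling probabilities for Cox regression, and Han et al.\ (2026) treated a partially linear version. With $r$ sampled records, optimal probabilities improve the constant in an error of order $r^{-1/2}$. Wang et al.\ (2024) and Su and Wang (2025) recovered full-data efficiency under a correct model by returning to the whole data after a pilot fit. Among distributed methods, Lu et al.\ (2015) and Shu et al.\ (2020) reproduce a centralized fit exactly, using summaries indexed by every failure time. Duan et al.\ (2020), Bayle et al.\ (2023) and Hu et al.\ (2024) use surrogate likelihoods, local risk sets or a smooth baseline hazard.

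Our starting point is the DsubCox algorithm of Zhang, Li and Wang (2023), which averages optimal subsample estimators after a single round of communication. Its theory covers a bounded number of homogeneous sites. Those authors noted that the partial likelihood is harder to distribute than a generalized linear model, since it compares times across sites. They also left open heterogeneity, rare events, time-dependent covariates and variable selection. Behind these issues lie two questions. How close to the pooled fit can a distributed subsample come? Could some other kind of message come closer?

We answer both. A subsample of $O(r)$ records per site can attain the error $r^{-3/2}K^{-1/2}$, with no pilot estimate and no model assumption. Up to a logarithm, no other protocol does better, and deterministic protocols do polynomially worse. The cost of comparing times across sites is therefore the cube root of the number of failures per site.

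Several ingredients have precedents. The exponent $3/2$ is that of stratified integration in one dimension (Haber, 1966). Gopalan et al.\ (2025) showed that two parties need about $\epsilon^{-2/3}$ bits to estimate $\Pr(x\geq y)$ within $\epsilon$ when each knows one of the two distributions. This is the closest earlier result known to us. It concerns one bilinear functional, whereas we must preserve a nonlinear function of continuous covariates at all parameter values, in one round, with the sharp dependence on $K$. Our sampling step uses balanced sampling (Deville and Till\'e, 2004) in the sub-isotropic form of Bansal (2019), with a choice of balancing variables adapted to risk sets. Our main lower bound uses a mean-square form of the Gap-Hamming theorem (Chakrabarti and Regev, 2012; Hadar et al., 2019).

Section~\ref{s2} sets up the problem. Section~\ref{s3} gives the algorithm and its error bounds, and Section~\ref{s4} the matching lower bounds. Section~\ref{s5} discusses limitations. The assumptions and proofs are in the Appendix.

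\section{Model and Notation}\label{s2}

The model of Cox (1972) specifies the hazard $\lambda_0(t)\exp(\bb'\X)$, with $\X\in\mathbb R^p$. We use it only to define the estimator. The data are fixed, and expectations in our theorems refer to the randomness of the protocol.

Site $k$ holds $n_k$ records $(\X,A,Y,\Delta)$ with $0\leq A<Y\leq\tau$. A record is at risk on $(A,Y]$ and ends in failure if $\Delta=1$. Right-censored data have $A=0$. Positive values of $A$ describe delayed entry and piecewise constant time-dependent covariates. Let $d_k$ be the number of failures at site $k$, and put $N=\sum_k n_k$ and $D=\sum_k d_k\geq1$.

Let $P_k$ be the empirical distribution of $(\X,A,Y)$ at site $k$, and $F_k$ that of its failure times. If $d_k=0$, let $F_k$ be the distribution of $Y$ under $P_k$. The pooled versions are $P=\sum_k(n_k/N)P_k$ and $F=\sum_k(d_k/D)F_k$. Write $\bar\x$ for the mean covariate of the $D$ failures. For distributions $G$ of times and $Q$ of records, define
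\begin{align*}
S^{(v)}(t,\bb;Q)&=Q\big[I(A<t\leq Y)\X^{\otimes v}e^{\bb'\X}\big],\qquad v=0,1,2,\\
\ell(\bb;G,Q)&=\int\log S^{(0)}(t,\bb;Q)\,G(dt)-\bb'\bar\x ,
\end{align*}
where $Q[\cdot]$ denotes integration. Up to an additive constant, $D\ell(\bb;F,P)$ is the negative pooled log partial likelihood with Breslow's treatment of ties.

Let $\Theta=\{\|\bb\|\leq R\}$. A \emph{penalty} is a proper lower semicontinuous convex function $\psi:\Theta\to(-\infty,\infty]$. Our targets are
\[
\hat\bb_\psi=\arg\min_{\bb\in\Theta}\{\ell(\bb;F,P)+\psi(\bb)\}.
\]
The choice $\psi=0$ gives the pooled estimator $\hat\bb$. Other choices give every submodel and every lasso or adaptive lasso fit. The standard error of $\hat\bb$ has order $D^{-1/2}$, so this is the accuracy that matters.

Finally, let $\nu_k$ be the average of three distributions on the time axis: $F_k$ and the distributions of $A$ and of $Y$ under $P_k$. For a resolution $r$, put
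\begin{equation}\label{kappa}
\omega_k=\frac12\Big(\frac{n_k}{N}+\frac{d_k}{D}\Big),\qquad
\nu=\sum_k\omega_k\nu_k,\qquad
\kappa_k=1\vee\sup_J\frac{\nu(J)}{\nu_k(J)+1/r},
\end{equation}
where $J$ ranges over intervals. The \emph{overlap coefficient} $\kappa_k$ lies in $[1,r]$. It is large only when site $k$ is sparse over a period in which the pooled data are dense. It does not involve the covariates.

\section{Distributed Subsample Estimation}\label{s3}

\subsection{Subsampling Algorithm}

Let $r=2^L$ and $r_l=r/2^l$ for $l=0,\ldots,L$. The \emph{level-$l$ knots} of site $k$ are the quantiles $\inf\{t:\nu_k[0,t]\geq j/r_l\}$, $j=1,\ldots,r_l$. They cut the line into open intervals, called \emph{gaps}. The gaps and the individual knots are the \emph{level-$l$ cells}. Let $V_k$ be the span of
\begin{equation}\label{V}
\X^\alpha I(A\in J),\quad \X^\alpha I(Y\in J),\qquad |\alpha|=l,\quad J\text{ a level-}l\text{ cell},\quad 0\leq l\leq L,
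\end{equation}
where $\X^\alpha$ is a monomial of degree $|\alpha|$.

Thus each additional degree in the covariates is balanced at half the time resolution. This is accurate enough because the Taylor coefficients of $e^{\bb'\X}$ decay factorially. It is also economical, because $\sum_{l\geq0}\binom{l+p-1}{l}2^{-l}=2^p$. Even with the optional knots in Algorithm~\ref{alg}, there are at most $5r_l$ cells at level $l$, so that
\[
\dim V_k\leq m:=10\cdot2^p\,r .
\]

\begin{algorithm}[ht]
\caption{Balanced Distributed Subsampling}\label{alg}
$\bullet$ (Optional preliminary round.) Each site sends $n_k$, $d_k$ and its $r$ level-0 knots, listed with multiplicity. The center gives mass $\omega_k/r$ to each knot of site $k$ and returns the $j/r$ quantiles of the resulting distribution. Each site adds the returned $j/r_l$ quantiles to its level-$l$ knots.

$\bullet$ From each level-0 cell $J$ with $F_k(J)>0$, site $k$ independently draws one time from $F_k(\cdot\mid J)$ and gives it weight $F_k(J)$. Call this distribution $G_k$.

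$\bullet$ Independently, site $k$ draws a weighted subsample $Q_k$ of at most $3m$ records that agrees with $P_k$ on $V_k$, by the procedure of Lemma~\ref{L1}.

$\bullet$ Site $k$ sends $G_k$, $Q_k$, $n_k$, $d_k$ and the covariate total of its failures. The center forms $G=\sum_k(d_k/D)G_k$ and $Q=\sum_k(n_k/N)Q_k$, and computes
\[
\tilde\bb_\psi=\arg\min_{\bb\in\Theta}\{\ell(\bb;G,Q)+\psi(\bb)\}.
\]
\end{algorithm}

The sites sample independently of each other, and none of them fits a model. A covariate may therefore be constant within every site, and a site may have no failures. All weights are nonnegative, so the center's problem is convex.

\subsection{Error Bounds}

Assumptions~\ref{A1}--\ref{A3} require bounded covariates, a pooled at-risk fraction of at least $\rho$, and a pooled information per failure of at least $\lambda$. Throughout, $c$, $C$ and $r_*$ are positive constants depending only on $(p,R,\rho,\lambda)$.

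\begin{theorem}\label{T1}
For every dataset satisfying Assumptions~\ref{A1}--\ref{A3} and every $r\geq r_*$, the one-round version of Algorithm~\ref{alg} satisfies
\begin{equation}\label{main}
E\sup_\psi\|\tilde\bb_\psi-\hat\bb_\psi\|^2\leq\frac{C}{r^3}\sum_{k=1}^K\omega_k^2\kappa_k .
\end{equation}
With the preliminary round, \eqref{main} holds with each $\kappa_k$ replaced by $1$. In both versions, for every outcome of the sampling,
\begin{equation}\label{sure}
\sup_\psi\|\tilde\bb_\psi-\hat\bb_\psi\|+\sup_{\bb\in\Theta}\|\nabla^2\ell(\bb;G,Q)-\nabla^2\ell(\bb;F,P)\|\leq C/r .
\end{equation}
\end{theorem}

\begin{remark}\rm
Suppose that the sites have equal sizes, $d$ failures each, and bounded $\kappa_k$. Then \eqref{main} is of order $1/(Kr^3)$, however small the event rate. If $r^3/d\to\infty$ and $d\to\infty$, then $D^{1/2}(\tilde\bb-\hat\bb)\to0$ in mean square, with no restriction on $K$. Hence $\tilde\bb$ inherits any root-$D$ limit law of $\hat\bb$, under the model (Andersen and Gill, 1982) or outside it (Lin and Wei, 1989). By \eqref{sure}, the center also recovers the observed information.
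\end{remark}

\begin{remark}\rm
Suppose that the $\nu_k$ have population versions with $\nu_l^\circ\leq\kappa\nu_k^\circ$ for all $k,l$, and let $\eta_k=\sup_J|\nu_k(J)-\nu_k^\circ(J)|$. Then \eqref{kappa} gives $\kappa_k\leq\kappa(1+r\eta_k)+r\sum_l\omega_l\eta_l$. For independent records $\eta_k$ has order $d^{-1/2}$, which is negligible when $r$ is near $d^{1/3}$. The homogeneous setting of Zhang, Li and Wang (2023) is the case $\kappa=1$.
\end{remark}

Algorithm~\ref{alg} transmits individual records. This can be avoided by sampling from a private synthetic dataset. Call a dataset \emph{$(n,d)$-regular} if each site has $n$ records and $d$ failures, times are integers with $\tau\leq N^3$, and covariates lie in a public finite set. Any fixed power of $N$ would serve as well.

\begin{theorem}\label{T2}
For $0<\varepsilon\leq1$, each version of Algorithm~\ref{alg} has a modification with the same rounds and message sizes that is $\varepsilon$-differentially private with respect to replacing one record. On $(n,d)$-regular data satisfying Assumptions~\ref{A1}--\ref{A3}, and for $r\geq r_*$,
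\[
E\sup_\psi\|\tilde\bb_\psi-\hat\bb_\psi\|^2\leq C\left\{\frac{\bar\kappa}{Kr^3}+\frac{(\log N)^{2p+6}}{\varepsilon^2d^2}\right\},
\]
where $\bar\kappa=K^{-1}\sum_k\kappa_k$ for one round and $\bar\kappa=1$ for two rounds.
\end{theorem}

The privacy term is $o(1/D)$ when $K(\log N)^{2p+6}=o(\varepsilon^2d)$. For minimax rates of private Cox regression under a correct model, see Hung and Yu (2025).

\section{Communication Limits}\label{s4}

At each step of a \emph{protocol}, the center selects a site and either sends it a bit or requests one. The center's decisions and final output $\check\beta$ may depend on all earlier exchanges. A site's answers may depend on its own data and its own exchanges. All parties share a random seed. In a \emph{$B$-bit} protocol, each site takes part in at most $B$ steps. The protocol is \emph{one-round} if the center sends no bits, and \emph{deterministic} if the seed is not used.

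The lower bounds need only one binary covariate. Let $\mathcal C$ be the class of $(n,d)$-regular datasets with $X\in\{-1,1\}$ that satisfy Assumptions~\ref{A1}--\ref{A3} with $\rho=\lambda=1/2$. We take $R=1$, $K\geq2$, and even numbers $n,d$ with $d\leq n/2$.

\begin{theorem}\label{T3}
There is an absolute constant $c>0$ such that the following hold for $1\leq B\leq d/4032$.
\begin{itemize}
\item[(a)] For every $B$-bit protocol, some dataset in $\mathcal C$ has
\[
\Pr\big(|\check\beta-\hat\beta|\geq cB^{-3/2}K^{-1/2}\big)\geq c .
\]
The dataset can be chosen with $\kappa_k\leq3$ for all $k$ and $r$.
\item[(b)] For every one-round $B$-bit protocol, some dataset in $\mathcal C$ has
\[
\Pr\big(|\check\beta-\hat\beta|\geq cB^{-1}K^{-1/2}\big)\geq c .
\]
\item[(c)] For every deterministic $B$-bit protocol, some dataset in $\mathcal C$ with all $\kappa_k\leq3$ has $|\check\beta-\hat\beta|\geq cB^{-1}$.
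\end{itemize}
\end{theorem}

Algorithm~\ref{alg} attains all three bounds up to logarithms.

\begin{corollary}[Cube-root law]\label{C1}
Let $B_*$ be the least $B\geq1$ for which some $B$-bit protocol has $E|\check\beta-\hat\beta|^2\leq1/D$ on every dataset considered. Then $cb\leq B_*\leq Cb\log N$, with $b$ as follows.
\begin{center}\rm
\begin{tabular}{llc}
\hline
Protocols & Datasets & $b$\\
\hline
Two rounds, or any larger number & $\mathcal C$ & $d^{1/3}$\\
One round & $\mathcal C$, all $\kappa_k\leq3$ & $d^{1/3}$\\
One round & $\mathcal C$ & $d^{1/2}$\\
Deterministic, any number of rounds & $\mathcal C$, with $K\leq d$ & $(Kd)^{1/2}$\\
\hline
\end{tabular}
\end{center}
In the second row, $\kappa_k$ is evaluated at a resolution $r\geq Cd^{1/3}$. The upper bounds hold for all $(n,d)$-regular data satisfying Assumptions~\ref{A1}--\ref{A3}, in any fixed dimension.
\end{corollary}

\begin{remark}\rm
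A smooth, strongly convex loss that is a sum over sites can be minimized to this accuracy by gradient descent, using $O(\log^2N)$ bits per site. Logistic regression and the site-stratified Cox model are examples. The polynomial cost in Corollary~\ref{C1} is thus due to risk sets that span several sites.
\end{remark}

\section{Concluding Remarks}\label{s5}

Balanced subsampling is, up to a logarithm, the most economical way to reproduce a pooled Cox analysis. A single set of messages serves every submodel and penalty, and overlap in time makes further rounds unnecessary.

The results have three limitations. First, the lower bounds concern protocols that must work without trusting the model. If a few homogeneous sites are known to follow it, averaging their full local fits is already efficient. Second, $p$ is fixed, and our constants are large and grow exponentially with it. We make no claim about performance at particular sample sizes. Third, the weights of Lemma~\ref{L1} require semidefinite programming, and the synthetic data in Theorem~\ref{T2} are defined by exhaustive search. For right-censored data, Remark~\ref{fast} gives a sampler that runs in nearly linear time, at the price of a polylogarithmic factor in subsample size.

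\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The assumptions concern only the pooled data.

\begin{assumption}\label{A1}
Every record has $\|\X\|\leq1$.
\end{assumption}
\begin{assumption}\label{A2}
$P(A<t\leq Y)\geq\rho>0$ for all $t\in(0,\tau]$.
\end{assumption}
\begin{assumption}\label{A3}
$\nabla^2\ell(\mathbf 0;F,P)\succeq\lambda\mathbf I$ with $\lambda>0$.
\end{assumption}

To obtain uniform bounds we allow complex parameters in
\[
\Theta_+=\{\bb\in\mathbb C^p:\|\operatorname{Re}\bb\|<R+1,\ \|\operatorname{Im}\bb\|<1\}.
\]
Let $\Phi=\{\x^\alpha e^{\bb'\x}:|\alpha|\leq2,\ \bb\in\Theta_+\}$. Each $\phi\in\Phi$ is a sum of homogeneous polynomials $\phi_l$ of degree $l$. Their suprema $b_l=\sup_{\|\x\|\leq1}|\phi_l(\x)|$ satisfy
\begin{equation}\label{series}
\sum_{l\geq0}2^lb_l\leq4e^{2R+4}.
\end{equation}
The letter $T$ stands for either $A$ or $Y$. Write $\e=S^{(1)}/S^{(0)}$, and define
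\[
\dis(G,Q)=\sup_J|G(J)-F(J)|\ \vee\ \sup_{J,\,T,\,\phi\in\Phi}\big|(Q-P)[\phi(\X)I(T\in J)]\big| .
\]
By definition, $F_k$ and the distribution of $T$ under $P_k$ are at most $3\nu_k$. Likewise, $F$ and the distribution of $T$ under $P$ are at most $6\nu$.

Every level-$l$ gap $J$ of site $k$ satisfies
\begin{equation}\label{gap}
\nu_k(J)\leq1/r_l,\qquad \nu(J)\leq2\kappa_k/r_l .
\end{equation}
With the preliminary round, \eqref{gap} holds with $\kappa_k=1$. Indeed, the $r$ knots sent by site $k$ have distribution function $\lfloor r\nu_k[0,t]\rfloor/r$. The center's distribution is therefore within $1/r$ of $\nu$ on every interval, and it gives each gap mass at most $1/r_l$. The proof of Theorem~\ref{T1} uses $\kappa_k$ only through \eqref{gap}, so it covers both versions.

The first lemma is a variance form of the rounding method of Bansal (2019). We include a proof.

\begin{lemma}\label{L1}
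Let $P_0$ be uniform on $n$ records, and let $V$ be a space of real functions that contains the constants and has dimension at most $m$. There is a random distribution $Q_0$ on at most $3m$ records such that $EQ_0=P_0$, $Q_0f=P_0f$ for all $f\in V$, and, for every $g$,
\[
E|Q_0g-P_0g|^2\leq\frac2m\inf_{f\in V}P_0|g-f|^2 .
\]
\end{lemma}

\noindent{\bf Proof.} If $n\leq3m$, take $Q_0=P_0$. Otherwise start with weights $q_i=1/n$, and call a record \emph{free} if $0<q_i<1/m$. While there are more than $2m$ free records, choose $2m+1$ of them. Let $\mathcal H$ be the space of vectors on these records that are orthogonal to $V$. Then $\dim\mathcal H\geq m+1$.

We claim that some $\bS\succeq0$ of trace one, with range in $\mathcal H$, satisfies $\bS\preceq2\diag\bS$. If not, apply the minimax theorem to $\operatorname{tr}\{\mathbf H(\bS-2\diag\bS)\}$, with $\mathbf H\succeq0$ of trace one. It yields an $\mathbf H$ such that $\mathbf H-2\diag\mathbf H$ is positive definite on $\mathcal H$. Write $\mathbf H=(\diag\mathbf H)^{1/2}\mathbf H_0(\diag\mathbf H)^{1/2}$, where $\mathbf H_0\succeq0$ has diagonal entries at most one. Then $\mathbf H_0$ has at least $m+1$ eigenvalues above $2$. This contradicts $\operatorname{tr}\mathbf H_0\leq2m+1$.

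Write $\bS=\sum_j\sigma_jh_jh_j'$ with $\sigma_j>0$ and nonzero $h_j\in\mathcal H$. Let $s_j,t_j>0$ be the largest steps for which $q+s_jh_j$ and $q-t_jh_j$ lie in $[0,1/m]^n$. Choose $j$ with probability proportional to $\sigma_j/(s_jt_j)$. Move to $q+s_jh_j$ with probability $t_j/(s_j+t_j)$, and to $q-t_jh_j$ otherwise. The move has mean zero, has covariance proportional to $\bS$, preserves the integrals of $V$, and reduces the number of free records.

The process stops within $n$ moves. At that point at most $2m$ records are free and at most $m$ have weight $1/m$. Summing the covariances of the martingale increments gives $\operatorname{Cov}(q)\preceq2\diag\operatorname{Cov}(q)$. Also $\Var(q_i)\leq Eq_i/m=1/(mn)$. Applying these two inequalities to $g-f$ proves the lemma. \hfill$\square$

\medskip
By separating real and imaginary parts, the bound extends to complex $g$ and the complex span of $V$.

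\begin{lemma}\label{L2}
Let $\phi\in\Phi$.
\begin{itemize}
\item[(a)] For every interval $J$ and every outcome, $|(Q_k-P_k)[\phi(\X)I(T\in J)]|\leq C/r$ and $|G_k(J)-F_k(J)|\leq C/r$. In particular, $\dis(G,Q)\leq C/r$.
\item[(b)] If $f$ is a fixed function with $|f|\leq1$ and $|f(t)-f(s)|\leq\nu[s,t]$ for $s<t$, then
\[
E\big|(Q_k-P_k)[\phi(\X)f(T)]\big|^2\leq C\kappa_k/r^3 .
\]
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} (a) For $l\leq L$, the interval $J$ consists of whole level-$l$ cells and parts of at most two gaps. The term $\phi_l$ is integrated exactly on whole cells, by \eqref{V}. The event that $T$ lies in a given gap has $P_k$-probability at most $3/r_l$. It has the same $Q_k$-probability, because the gap is a union of level-0 cells. Hence $\phi_l$ contributes an error of at most $12\cdot2^lb_l/r$. For $l>L$ it contributes at most $2b_l\leq2^lb_l/r$. Now sum using \eqref{series}. The bound for $G_k$ follows because $G_k$ and $F_k$ agree on level-0 cells.

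(b) On each level-$l$ cell, let $f_l$ be constant and equal to one of the values of $f$ there. There is no error at a knot, so \eqref{gap} gives
\[
P_k|f(T)-f_l(T)|^2\leq\frac3{r_l}\sum_{\text{gaps }J}\nu(J)^2\leq\frac{6\kappa_k}{r_l^2}.
\]
The function $\sum_{l\leq L}\phi_l(\X)f_l(T)$ lies in the complex span of $V_k$. Its $L^2(P_k)$ distance from $\phi(\X)f(T)$ is at most
\[
\sum_{l\leq L}\frac{(6\kappa_k)^{1/2}2^lb_l}{r}+\sum_{l>L}b_l\leq\frac{C\kappa_k^{1/2}}{r}.
\]
Apply Lemma~\ref{L1}, with $m\geq r$. \hfill$\square$

\begin{remark}\label{fast}\rm
When $A=0$ for all records, there is a faster sampler. Treat each level-0 cell of $Y$ independently. Make mean-zero moves that preserve all monomials of degree at most $2L$, each setting some weight to zero, until no more records remain than there are monomials. This takes time $n_k(\log N)^{O(1)}$ for $r\leq N$ and leaves $O(r\log^pr)$ records. Lemma~\ref{L2}(a) is unchanged. In (b), the cells contribute independent centered errors, bounded by $CP_k(Y\in J)\{\nu(J)+r^{-2}\}$ for gaps and $CP_k(Y\in J)r^{-2}$ for knots. Their squares sum to at most $C\kappa_k/r^3$, so Theorem~\ref{T1} also holds for this sampler.
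\end{remark}

\begin{lemma}\label{L3}
There is a constant $\eta_0>0$ with the following property. Let $G$ be any distribution on $(0,\tau]$ and $Q$ any distribution of records with $\|\X\|\leq1$, and suppose $\dis(G,Q)\leq\eta\leq\eta_0$.
\begin{itemize}
\item[(a)] For $\bb\in\Theta_+$ and $0<s<t\leq\tau$, we have $|S^{(0)}(t,\bb;Q)|\geq c$ and
\[
\|\e(t,\bb;Q)-\e(s,\bb;Q)\|\leq C\{Q(A\in[s,t])+Q(Y\in[s,t])\}.
\]
\item[(b)] On $\Theta$, the gradient and Hessian of $\ell(\cdot;G,Q)$ are within $C\eta$ of those of $\ell(\cdot;F,P)$, and $\nabla^2\ell(\cdot;G,Q)\succeq c\mathbf I$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} Since $I(A<t\leq Y)=I(Y\geq t)-I(A\geq t)$, each entry of $S^{(v)}(t,\bb;Q)-S^{(v)}(t,\bb;P)$ has modulus at most $2\eta$. For $\eta_0\leq\rho/4$, the at-risk mass under $Q$ is thus at least $\rho/2$. As $\operatorname{Re}e^{\bb'\X}\geq e^{-R-1}\cos1$, we obtain $|S^{(0)}|\geq c$. Hence $\e$ and $\mathbf V=S^{(2)}/S^{(0)}-\e^{\otimes2}$ are bounded Lipschitz functions of $(S^{(0)},S^{(1)},S^{(2)})$ on the relevant range. This proves (a). It also shows that both have total variation at most $C$ in $t$.

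The gradient is $\int\e\,dG-\bar\x$ and the Hessian is $\int\mathbf V\,dG$. Replacing $Q$ by $P$ changes each by at most $C\eta$. By integration by parts, so does replacing $G$ by $F$. For $\bb\in\Theta$, the matrix $\mathbf V(t,\bb;P)$ is the covariance of $\X$ under a tilt of the risk-set distribution with density at least $e^{-2R}$. Therefore $\mathbf V(t,\bb;P)\succeq e^{-2R}\mathbf V(t,\mathbf0;P)$. Assumption~\ref{A3} now gives (b) for small $\eta_0$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem~\ref{T1}.} For $r\geq r_*$, Lemma~\ref{L2}(a) allows us to apply Lemma~\ref{L3} with $\eta=C/r$. The difference of the two gradients,
\[
\U(\bb)=\int\e(t,\bb;Q)\,G(dt)-\int\e(t,\bb;P)\,F(dt),
\]
is holomorphic on $\Theta_+$. The optimality conditions of the two penalized problems give
\[
\{\nabla\ell(\tilde\bb_\psi;G,Q)-\nabla\ell(\hat\bb_\psi;F,P)\}'(\tilde\bb_\psi-\hat\bb_\psi)\leq0 .
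\]
By strong convexity of $\ell(\cdot;G,Q)$,
\begin{equation}\label{reduce}
\sup_\psi\|\tilde\bb_\psi-\hat\bb_\psi\|\leq C\sup_{\bb\in\Theta}\|\U(\bb)\| .
\end{equation}
Together with Lemma~\ref{L3}(b), this proves \eqref{sure}.

Put $\sigma^2=r^{-3}\sum_k\omega_k^2\kappa_k$. The open complex unit ball around any point of $\Theta$ lies in $\Theta_+$. The mean value property therefore gives $\sup_\Theta\|\U\|^2\leq C\int_{\Theta_+}\|\U\|^2$. By \eqref{reduce}, it remains to show that $E\|\U(\bb)\|^2\leq C\sigma^2$ for each fixed $\bb\in\Theta_+$. We now omit $\bb$ from the notation.

Define
\[
\W(t)=(Q-P)\big[I(A<t\leq Y)e^{\bb'\X}\{\X-\e(t;P)\}\big].
\]
The integrand has $P$-integral zero, so $\e(t;Q)-\e(t;P)=\W(t)/S^{(0)}(t;Q)$. Thus $\U=\U_1+\U_2-\U_3$, where
\begin{gather*}
\U_1=\int\e(t;Q)\,(G-F)(dt),\qquad
\U_2=\int\frac{\W(t)}{S^{(0)}(t;P)}\,F(dt),\\
\U_3=\int\frac{\W(t)\{S^{(0)}(t;Q)-S^{(0)}(t;P)\}}{S^{(0)}(t;Q)\,S^{(0)}(t;P)}\,F(dt).
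\end{gather*}

Given $Q$, the vector $\U_1$ is a sum of independent centered terms, one for each site $k$ and each of its level-0 gaps $J$. Knots contribute nothing. Put $z_J=Q(A\in J)+Q(Y\in J)$. By Lemma~\ref{L3}(a), the term for $(k,J)$ has norm at most $C\omega_kz_J/r$. For a given site, $\sum_Jz_J\leq2$, and $z_J\leq12\nu(J)+C/r\leq C\kappa_k/r$ by Lemma~\ref{L2}(a) and \eqref{gap}. Hence $E\|\U_1\|^2\leq C\sigma^2$.

Next, let
\[
\Lambda(t)=\int_{(0,t]}\frac{F(ds)}{S^{(0)}(s;P)},\qquad
\boldsymbol\Gamma(t)=\int_{(0,t]}\frac{\e(s;P)\,F(ds)}{S^{(0)}(s;P)} .
\]
These functions are nonrandom and bounded, and their increments are at most $C\nu[s,t]$. Exchanging the integrals gives
\[
\U_2=(Q-P)\Big[e^{\bb'\X}\big\{\X\Lambda(Y)-\X\Lambda(A)-\boldsymbol\Gamma(Y)+\boldsymbol\Gamma(A)\big\}\Big].
\]
Lemma~\ref{L2}(b) applies to each coordinate of each of the four terms. The measures $Q_k-P_k$ are independent and centered, and $n_k/N\leq2\omega_k$. Hence $E\|\U_2\|^2\leq C\sigma^2$.

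Finally, $\W(t)$ is a sum of independent centered terms of norm at most $C\omega_k/r$, by Lemma~\ref{L2}(a). So $E\|\W(t)\|^2\leq Cr^{-2}\sum_k\omega_k^2$. The factor multiplying $\W(t)$ in $\U_3$ always has modulus at most $C/r$. Hence $E\|\U_3\|^2\leq Cr^{-4}\sum_k\omega_k^2\leq C\sigma^2$, and \eqref{main} follows. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem~\ref{T2}.} We use the Laplace mechanism (Dwork et al., 2006) on dyadic time intervals (Chan et al., 2011). Each site sums over its records the quantities
\[
\X^\alpha I(T\in J),\qquad \Delta I(Y\in J),\qquad \Delta\X,
\]
for $|\alpha|\leq\lceil\log_2N\rceil$ and all dyadic intervals $J$ of the time grid. Replacing a record changes these $N^{O(1)}$ sums by at most $C(\log N)^{p+1}$ in $\ell_1$ norm. Adding independent Laplace noise of scale $C(\log N)^{p+1}/\varepsilon$ makes them $\varepsilon$-differentially private. The site selects a dataset of $n$ records whose sums are closest to the noisy ones in maximum norm, and runs Algorithm~\ref{alg} on it. This is post-processing, so privacy is preserved. If the center's problem is undefined, it returns $\mathbf 0$.

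Let $\xi$ be the largest absolute noise over all sites, so that $E\xi^2\leq C(\log N)^{2p+4}/\varepsilon^2$. Every synthetic sum is within $2\xi$ of the true one. Put $\eta=(1+\xi\log N)/d$. If $\eta$ exceeds a small constant, the error is at most $2R\leq C\eta$.

Suppose instead that $\eta$ is below that constant. An interval is a union of $O(\log N)$ dyadic intervals. The monomial coefficients of any $\phi\in\Phi$ have bounded absolute sum, and the omitted degrees contribute at most $C/N$ by \eqref{series}. Thus the synthetic and true distributions have discrepancy at most $C\eta$, at each site and after pooling. The quantities $\bar\x$ and $K\omega_k$ also change by at most $C\eta$.

By Lemma~\ref{L3} and the argument for \eqref{reduce}, the synthetic data satisfy the assumptions with $\rho/2$ and $\lambda/2$, and their pooled fits are within $C\eta$ of the $\hat\bb_\psi$. By \eqref{kappa}, their overlap coefficients are at most $\kappa_k(1+Cr\eta)$. Given the noise, Theorem~\ref{T1} now bounds the mean squared error by
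\[
C\Big\{\frac{\bar\kappa(1+r\eta)}{Kr^3}+\eta^2\Big\}\leq C\Big\{\frac{\bar\kappa}{Kr^3}+\eta^2\Big\},
\]
where we used $r\eta\leq1+r^2\eta^2$ and $\bar\kappa\leq r$. Averaging over the noise finishes the proof. \hfill$\square$

\bigskip
The next lemma says that a short conversation explains little of the variance of an inner product. It is a weighted version of the Fisher information bound of Hadar et al.\ (2019), for which we give a direct proof.

\begin{lemma}\label{L4}
Let $u,v$ be independent and uniform on $\{-1,1\}^M$. Partition the pairs into at most $e^H$ product sets, and let $\Pi$ be the set containing $(u,v)$. If $Z=\sum_ju_j(c_jv_j+z_j)$ with constants $|c_j|\leq2$ and $z_j$, then
\[
E\{E(Z\mid\Pi,v)^2\}\leq8H+\sum_jz_j^2 .
\]
\end{lemma}

\noindent{\bf Proof.} Write $E_\Pi$ for expectation given $\Pi$, under which $u$ and $v$ remain independent. Define
\[
a_j=E_\Pi(u_j\mid u_1,\ldots,u_{j-1}),\qquad a_j^*=E_\Pi(v_j\mid v_{j+1},\ldots,v_M),
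\]
and put $\xi_j=u_j-a_j$ and $\xi_j^*=v_j-a_j^*$. The products $\xi_j\xi_j^*$ are orthogonal under $E_\Pi$. Let
\[
\zeta=Z-E(Z\mid\Pi,v)=\sum_i(u_i-E_\Pi u_i)(c_iv_i+z_i).
\]
In $E_\Pi(\zeta\xi_j\xi_j^*)$, the terms with $i<j$ vanish because of $\xi_j$, and those with $i>j$ vanish because of $\xi_j^*$. What remains is $c_jE_\Pi\xi_j^2\,E_\Pi\xi_j^{*2}$. Bessel's inequality gives
\[
E_\Pi\zeta^2\geq\sum_jc_j^2(1-E_\Pi a_j^2)(1-E_\Pi a_j^{*2})\geq\sum_jc_j^2-4\sum_jE_\Pi(a_j^2+a_j^{*2}).
\]
By Pinsker's inequality and the chain rule for relative entropy, the last sum is at most $2\log\{1/\Pr(\Pi)\}$, whose mean is at most $2H$. So $E\zeta^2\geq\sum_jc_j^2-8H$. Subtract this from $EZ^2=\sum_j(c_j^2+z_j^2)$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem~\ref{T3}.}

\emph{The datasets.} Put $M=168B$, $\tau=5M+1$, and
\[
\theta=\frac2n\Big\lfloor\frac n{24M}\Big\rfloor,\qquad \gamma=\frac2d\Big\lfloor\frac d{24M}\Big\rfloor .
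\]
Both numbers lie in $[1/(24M),1/(12M)]$, and $\gamma d\leq\theta n$. All records have $A=0$. Block $j\leq M$ consists of the times $5j-4,\ldots,5j$. Every site places the fractions $\theta,\theta,2\theta,\theta,\theta$ of its records at these five times. Its remaining records, at least half of the total, have $Y=\tau$. Unless stated otherwise, $X=1$ and $X=-1$ are equally frequent among a site's records with a given $(Y,\Delta)$.

Each site $k\leq K_1:=\lfloor K/2\rfloor$ holds a vector $u_k\in\{-1,1\}^M$. Its records at the first, third and fifth times of block $j$ have $X=u_{kj}$, $-u_{kj}$ and $u_{kj}$, respectively. Its $d$ failures occur at $\tau$.

The other $K_2=K-K_1$ sites hold a common vector $v\in\{-1,1\}^M$. Each has $\gamma d$ failures in block $j$, at the second time if $v_j=1$ and at the fourth time if $v_j=-1$. Its remaining failures occur at $\tau$.

Thus $\bar x=0$, and the covariates in each block sum to zero. Write $x(t)=\e(t,0;P)$, so that $x(\tau)=0$. At the failure time in block $j$,
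\[
x(t)=-\frac\theta K\,g_j(v_j)\sum_{k\leq K_1}u_{kj},\qquad
g_j(1)=\frac1{P(Y\geq5j-3)},\quad g_j(-1)=\frac{-1}{P(Y\geq5j-1)} .
\]
We have $1\leq v_jg_j(v_j)\leq2$. Moreover, $g_j(v_j)=c_jv_j+z_j$ with $1\leq c_j\leq2$ and $|z_j|\leq6\theta\leq1/(2M)$.

At every failure time $|x(t)|\leq\theta$, so $\ell''(0)\geq1-\theta^2$ and the dataset lies in $\mathcal C$. Each $F_k$ is at most twice the common distribution of $Y$, so $\kappa_k\leq3$. The pooled score satisfies
\begin{equation}\label{score}
\ell'(\beta)=\int\tanh\{\beta+\artanh x(t)\}\,F(dt),\qquad \ell'(0)=-aZ,
\end{equation}
where
\[
Z=\sum_{k\leq K_1}Z_k,\qquad Z_k=\sum_ju_{kj}g_j(v_j),\qquad a=\frac{K_2\gamma\theta}{K^2}\geq\frac1{2K(24M)^2}.
\]
The root $\hat\beta$ of \eqref{score} has $|\hat\beta|\leq\artanh\theta<1$. Since $0<\ell''\leq1$, it has the sign of $Z$ and satisfies $|\hat\beta|\geq a|Z|$.

\emph{Histories.} In (a) and (b) we draw the dataset at random and bound the probability of a large error for each fixed seed. Averaging then gives one dataset that is bad for the randomized protocol.

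The history $\Pi_k$ of site $k$ lists the bits it sent and received, with their directions. It has at most $5^B$ possible values. Call the site's data \emph{consistent} with $\Pi_k$ if they produce the recorded answers. By induction on the steps, a second dataset reproduces all histories of a given run exactly when each site's data are consistent with its history.

(a) Let $v$ and the $u_k$ be independent and uniform. Let $\mathcal V$ consist of $v$ and all histories. Given $\mathcal V$, the $u_k$ are independent, and each is uniform on the vectors consistent with $\Pi_k$. Hence
\[
\Var(Z\mid\mathcal V)=\sum_k\Var(Z_k\mid\mathcal V).
\]
Fix $k$ and the vectors $u_i$ for $i\neq k$, and regard everyone except site $k$ as a single party. Then $\Pi_k$ partitions the pairs $(u_k,v)$ into product sets. Given $\Pi_k$ and $v$, the vector $u_k$ has the same uniform distribution as above. Lemma~\ref{L4}, averaged over the other $u_i$, gives
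\[
E\Var(Z_k\mid\mathcal V)\geq EZ_k^2-8B\log5-1/4\geq EZ_k^2-14B .
\]
Since $EZ^2=\sum_kEZ_k^2$, it follows that
\[
E\{E(Z\mid\mathcal V)^2\}\leq14BK_1=K_1M/12 .
\]

Let $s\in\{-1,1\}$ be the sign of $\check\beta$, with $s=1$ at zero. It is a function of $\mathcal V$, so $E(sZ)\leq(K_1M/12)^{1/2}$. Given $v$, the variable $Z$ is a sum of $K_1M$ independent signs with coefficients of modulus between $1$ and $2$. Its fourth moment is at most three times its squared variance. By H\"older's inequality, $E|Z|\geq(K_1M/3)^{1/2}$. Therefore
\[
Z_-:=|Z|\,I(sZ<0)=(|Z|-sZ)/2
\]
satisfies $EZ_-\geq(K_1M/48)^{1/2}$ and $EZ_-^2\leq4K_1M$. The Paley--Zygmund inequality gives $\Pr(Z_-\geq EZ_-/2)\geq1/768$. Since $|\check\beta-\hat\beta|\geq aZ_-$ and $K_1\geq K/3$, part (a) follows.

(b) Keep the first $K_1$ sites, and draw $j$ uniformly from $\{1,\ldots,M\}$. Each other site now has $d$ failures at time $5j-3$ and $n-d$ censored records at $\tau$, with both covariate values equally frequent in each group. The dataset lies in $\mathcal C$. As in \eqref{score}, $\hat\beta$ has the sign of $Z^*=\sum_ku_{kj}$, and $|\hat\beta|\geq\theta|Z^*|/(2K)$.

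In a one-round protocol, the first $B$ answers that site $k\leq K_1$ would give depend only on $u_k$. Let $\mu_{ki}$ be the conditional mean of $u_{ki}$ given those answers. Pinsker's inequality and subadditivity of entropy give $\sum_iE\mu_{ki}^2\leq2B\log2$. These conditional means are centered, independent across sites, and independent of $j$. Hence
\[
E(sZ^*)\leq\{2K_1B\log2/M\}^{1/2}\leq K_1^{1/2}/10 .
\]
Also $E|Z^*|\geq(K_1/3)^{1/2}$ and $EZ^{*2}=K_1$. The last step of (a) now gives an error of at least $c\theta K^{-1/2}$ with probability at least $c$.

(c) A Hamming ball of radius $M/4$ contains at most $2^Me^{-M/8}$ points, by Hoeffding's inequality. Greedy selection therefore gives a set $\mathcal U\subset\{-1,1\}^M$ of at least $e^{M/8}\geq2\cdot5^B$ vectors, with pairwise distances at least $M/4$. For each $v\in\mathcal U$, run the protocol on the dataset of (a) with all $u_k=v$.

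For each $k\leq K_1$, at most $5^B$ of these runs have a history $\Pi_k$ shared by no other run. By averaging, there is a $v$ such that, for at least $K_1/2$ sites $k$, some other vector $v^{(k)}\in\mathcal U$ gives the same $\Pi_k$. At all those sites, replace $u_k=v$ by $v^{(k)}$. Every site remains consistent with its history, so the output is unchanged. However, $Z$ decreases by at least $K_1M/4$, so $aZ$ decreases by at least $\theta/576$.

We have $\theta\leq1/2016$. Applying $|\tanh y-y|\leq|y|^3/3$ and $|\artanh x(t)-x(t)|\leq\theta^3$ in \eqref{score} gives $|\hat\beta-aZ|\leq10\theta^3$. The two pooled estimates thus differ by at least $\theta/1152$. The common output misses one of them by at least $c/B$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Corollary~\ref{C1}.} If $B_*>d/4032$, the lower bounds are immediate, since $b\leq d$. Otherwise they follow from Theorem~\ref{T3} and $D=Kd$.

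For the upper bounds, transmit times and counts exactly. Round the covariates, covariate totals and weights to $O(\log N)$ bits, keeping the weights nonnegative with sum one and the covariates in the unit ball. By the argument of Lemma~\ref{L3}, the precision can be chosen so that the estimates change by $O(N^{-4})$. Algorithm~\ref{alg} then uses $O(r\log N)$ bits per site.

The first two rows follow from \eqref{main} with $r\asymp d^{1/3}$. The third follows from \eqref{main} and $\kappa_k\leq r$, with $r\asymp d^{1/2}$. For the fourth, resolve each random choice by a fixed rule and apply \eqref{sure} with $r\asymp D^{1/2}$. \hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10, 1100--1120.

Bansal, N. (2019). On a generalization of iterated and randomized rounding. \emph{Proc. STOC}. arXiv:1811.01597.

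Bayle, P., Fan, J. and Lou, Z. (2023). Communication-efficient distributed estimation and inference for Cox's model. arXiv:2302.12111.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM J. Comput.} 41, 1299--1317.

Chan, T.-H. H., Shi, E. and Song, D. (2011). Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.} 14.

Cox, D. R. (1972). Regression models and life-tables. \emph{J. R. Statist. Soc. B} 34, 187--220.

Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. \emph{Biometrika} 91, 893--912.

Duan, R., Luo, C., Schuemie, M. J., et al. (2020). Learning from local to global: an efficient distributed algorithm for modeling time-to-event data. \emph{J. Am. Med. Inform. Assoc.} 27.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. \emph{Proc. TCC}.

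Gopalan, P., Meka, R., Raghavendra, P., Singhal, M. and Wigderson, A. (2025). The communication complexity of distributed estimation. arXiv:2511.21015.

Haber, S. (1966). A modified Monte-Carlo quadrature. \emph{Math. Comp.} 20, 361--368.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. \emph{Proc. STOC}.

Han, D., Sun, L., Wang, C., Wang, D., Wang, H. and Zhang, H. (2026). Efficient Poisson subsampling for the partially linear additive Cox model. arXiv:2608.19599.

Hu, M., Shi, X. and Song, P. X.-K. (2024). Privacy enhanced collaborative inference in the Cox proportional hazards model for distributed data. arXiv:2409.04716.

Hung, E. K. H. and Yu, Y. (2025). Optimal Cox regression under federated differential privacy: coefficients and cumulative hazards. arXiv:2508.19640.

Keret, N. and Gorfine, M. (2023). Analyzing big EHR data: optimal Cox regression subsampling procedure with rare events. \emph{J. Am. Statist. Assoc.} 118.

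Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. \emph{J. Am. Statist. Assoc.} 84, 1074--1078.

Lu, C.-L., Wang, S., Ji, Z., et al. (2015). WebDISCO: a web service for distributed Cox model learning without patient-level data sharing. \emph{J. Am. Med. Inform. Assoc.} 22.

Shu, D., Yoshida, K., Fireman, B. H. and Toh, S. (2020). Inverse probability weighted Cox model in multi-site studies without sharing individual-level data. \emph{Stat. Methods Med. Res.} 29.

Su, M. and Wang, R. (2025). Moment-assisted subsampling method for Cox proportional hazards model with large-scale data. arXiv:2501.06924.

Wang, J., Zeng, D. and Lin, D.-Y. (2024). Fitting the Cox proportional hazards model to big data. \emph{Biometrics} 80.

Zhang, H., Li, Y. and Wang, H. (2023). DsubCox: a fast subsampling algorithm for Cox model with distributed and massive survival data. arXiv:2310.08208.

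Zhang, H., Zuo, L., Wang, H. and Sun, L. (2024). Approximating partial likelihood estimators via optimal subsampling. \emph{J. Comput. Graph. Statist.} 33. arXiv:2210.04581.
\par}

\end{document}
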